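\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\mb}{\overline{\mu}}
\newcommand{\HH}{\mathcal H}

\begin{document}
\sloppy

\title{Cutoff and Its Limit Profile for Long Lines of Queue Skipping Stations With Periodic Intensities and Geometric Batch Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
We consider identical single-server stations in series under the queue skipping policy: a station keeps the larger of its current batch and the offered batch, and passes the other one on. Batches arrive with intensity $N\lambda(t)$ and customers are served with intensity $\mu(t)$, where $\lambda$ and $\mu$ are bounded and $1$-periodic with positive means. The line starts empty. It is either infinite or has length proportional to $N$, with a ratio outside a countable set. We find, as $N\to\infty$, the time at which the line reaches its limiting regime in total variation. For geometric batch sizes with parameter $q$ there is a cutoff at time $\frac{2-q}{2(1-q)\mb}\log N$, where $\mb$ is the mean of $\mu$. Its window has order $\sqrt{\log N}$ and its profile is a one-sided Rayleigh law. The cutoff time is the same for every unbounded batch size distribution whose tail satisfies $B_k^{1/k}\to q<1$. For bounded batch sizes and a long enough line there is no cutoff, and the profile is a polynomial whose degree depends on the length of the line. For the infinite line we also obtain a bound valid for every batch size distribution with finite mean. It gives a cutoff at an explicit time for heavy Weibull tails and excludes a cutoff for Pareto tails.

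{\bf keywords:} time-varying queueing system, queue skipping policy, queues in series, rate of convergence, cutoff.

\section{Introduction}

The performance of a time-varying queue is usually reported through its limiting regime. Such a description is useful only after the system has forgotten its initial state, so one needs to know when this happens. Ergodicity bounds give a sufficient time, but they rarely say whether that much time is necessary.

We study this question for the queue skipping policy of Marin and Rossi \cite{MR}, under which a station holds one batch and exchanges it only for a larger one. The stationary behaviour of one station is treated in \cite{MR} and, in discrete time, in \cite{MatR}. Zeifman, Razumchik, Satin and Kovalev \cite{ZRSK} allowed the intensities to vary in time. For one station with batch size probabilities $b_k\le Cq^k$ they used the logarithmic norm to obtain the convergence rate $(1-\delta)\mu(t)$ for every $\delta\in(q,1)$, and from it a forgetting time $t^*$. They observed numerically that their $t^*$ is not tight, and they left heavier tails open. The purpose of the policy is to keep a whole series of stations busy, each one fed by the batches which the previous one discards (Fig.~1 of \cite{ZRSK}). This series, which we call the \emph{line}, is not analysed there.

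For unit batches and constant intensities the line is the $M/M/\infty$ queue with ranked servers. Its stationary regime has been studied at length \cite{Kosten,CKS,Aldous}; see \cite{ESW} for recent work on related packing models. Convergence of the number of busy servers in a large Erlang system is studied in \cite{FRT}, and abrupt convergence (\emph{cutoff}) for independent particles in \cite{BLY}. General criteria such as \cite{PS} bound the width of the transition in terms of Poincar\'e constants, but give neither its location nor its shape.

Let $d_N(t)$ be the total variation distance between the initially empty line and its limiting regime. The arrival intensity is $N\lambda(t)$, all servers have intensity $\mu(t)$, both functions are bounded and $1$-periodic, and $\mb$ is the mean of $\mu$. The line is infinite or has about $xN$ stations, where $x$ avoids a countable set. Let $B_k$ be the probability that a batch has size at least $k$. Our results, all for $N\to\infty$, are the following.

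\begin{itemize}
\item For geometric batch sizes, and more generally for $b_k\asymp q^k$, we obtain the exact location and shape of the transition (Theorem~\ref{th1}):
$$
d_N\Big(\frac{2-q}{2(1-q)}\frac{\log N}{\mb}-z\frac{\sqrt{\log N}}{\mb}\Big)\to
1-\exp\Big(-\frac{2(1-q)\max(z,0)^2}{(2-q)\log(1/q)}\Big).
$$
The collection of batch sizes in the infinite line converges strictly earlier, at time $\log N/(2(1-q)\mb)$. A contraction estimate with the exponent of \cite{ZRSK} gives the strictly later time $\log N/((1-q)\mb)$.

\item For every distribution with $B_k^{1/k}\to q<1$ we find the profile on the scale $\log N$ (Theorem~\ref{th2}). Unbounded batch sizes give a cutoff at the time above. Bounded batch sizes give a polynomial profile and no cutoff, provided the line is long enough to hold all batches of the maximal size.

\item For the infinite line and any distribution with finite mean, we bound $d_N$ by the distance between two explicit products of Poisson laws (Theorem~\ref{th3}). This gives the cutoff time for heavy Weibull tails and shows that Pareto tails have no cutoff (Corollaries~\ref{c1} and~\ref{c2}).
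\end{itemize}

The mechanism for light tails is as follows. When the number of batches of size at least $h$ reaches a record value, such batches are pushed unusually far down the line, and some of them stay there for a time of order $\log N$. For unit batches in the stationary regime this link between remote occupied servers and past maxima goes back to Aldous \cite{Aldous}. Under queue skipping, every size $h$ keeps a record of its own. We show that the dates of these records are asymptotically independent, and that the line remembers its empty start essentially only through the absence of old records. In the geometric case about $\sqrt{\log N}$ sizes compete, which produces the Rayleigh law.

The proofs need identical servers and periodic intensities, and the results are asymptotic in $N$.

Section~2 describes the line and its limiting regime. Section~3 contains the theorems and their proofs. Section~4 evaluates the formulas in two examples, and Section~5 concludes.

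\section{System description}

Let $\lambda,\mu\ge0$ be bounded, measurable and $1$-periodic, with positive integrals over a period. Put $\mb=\int_0^1\mu$ and $M(s,t)=\int_s^t\mu=\mb(t-s)+O(1)$. Batches arrive at station $1$ in a Poisson process with intensity $N\lambda(t)$. Their sizes are independent with distribution $\{b_k,\,k\ge1\}$. Put $B_k=\sum_{j\ge k}b_j$ and $b^*=\sup\{k:b_k>0\}$, and assume throughout that $\sum_kB_k<\infty$.

The \emph{size} of a batch, or of the station holding it, is its current number of customers. If a station of size $i$ is offered a batch of size $j$, it keeps $\max(i,j)$ and instantly offers $\min(i,j)$ to the next station. Each station has an independent Poisson \emph{clock} with intensity $\mu(t)$. When the clock rings, the size of the station decreases by one, if it is positive. The first $n$ stations are not affected by the others, so we construct the infinite line and view a finite line as its initial part.

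We write $\Pi(y)$ for a Poisson variable with mean $y$, and ``w.h.p.'' for ``with probability tending to $1$ as $N\to\infty$''. Positive constants $c,C$, and the constants implied by $\asymp$, do not depend on $N$, on time or on the size $h$.

Let $Z_h(t)$ be the number of stations of size $h\ge1$, and let $S_h=\sum_{j\ge h}Z_j$. We call $h$ a \emph{level} and $(Z_h)_{h\ge1}$ the \emph{census}. In the infinite line every batch is always in service. The census therefore evolves as in an infinite-server queue (see, e.g., \cite{EMW}), and the trajectories of the batch sizes form a Poisson process. If arrivals began in the infinite past, the $Z_h(t)$ are independent Poisson variables with means $Nz_h(t)$, where
$$
z_h(t)=\sum_{j\ge0}b_{h+j}\Gamma_j(t),\qquad \Gamma_j(t)=\int_{-\infty}^t\lambda(u)\,\PP\big(\Pi(M(u,t))=j\big)\,du .
$$
The function $\Gamma_0$ lies between two positive constants. Moreover, $\Gamma_j(t)$ is the expected value of $\Gamma_0$ at the $j$-th last ring of a clock before $t$. Hence
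\begin{equation}\label{z}
z_h(t)\asymp B_h .
\end{equation}
It follows that the batches which arrived before $s$ and have size $h$ at time $t\ge s$ have mean number
\begin{equation}\label{old}
\asymp N\,\EE B_{h+\Pi(M(s,t))}.
\end{equation}
For $s=0$ we call these batches \emph{old} and denote their mean number by $N\rho_h(t)$. Put
$$
m_h=\sum_{j\ge h}z_j,\qquad r_h=\sum_{j\ge h}\rho_j,\qquad p_h=\max_t m_h(t).
$$
Thus $Np_h$ is the peak load at level $h$. The function $r_h$ is nonincreasing, $p_h\to0$, and $p_h-p_{h+1}\ge cB_h$ by \eqref{z}.

Both arrivals and services preserve the coordinatewise order of states. So, with fixed arrivals and clocks, the state at time $t$ of the line started empty at time $s$ increases as $s\to-\infty$. Since $m_1<\infty$ and $m_h\to0$, the limit $Y(t)$ contains finitely many customers and is attained at a finite $s$. The process $Y$ has the same dynamics and a $1$-periodic law. It is the \emph{limiting regime}.

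Let $X$ be the line started empty at time $0$. Let the number of stations $n_N\le\infty$ satisfy
\begin{equation}\label{x}
n_N/N\to x\in(0,\infty],\qquad x\notin\{p_1,p_2,\dots\}.
\end{equation}
Then $d_N(t)$ denotes the total variation distance (half of the $l_1$-distance) between the laws of the first $n_N$ coordinates of $X(t)$ and $Y(t)$. It is nonincreasing in $t$, and for fixed $N$ it tends to $0$ by the construction of $Y$. Let $D_N(t)$ be the distance between the laws of the two censuses.

Two Poisson processes with intensities $f$ and $f-f'$, where $0\le f'\le f$, have Hellinger affinity $\exp(-\frac12\int(\sqrt f-\sqrt{f-f'})^2)$. By the standard inequalities their total variation distance $d$ satisfies
\begin{equation}\label{hel}
1-e^{-\chi/8}\le d\le(1-e^{-\chi})^{1/2},\qquad \chi=\int (f')^2/f .
\end{equation}
In particular, \eqref{hel} holds for $d=D_N(t)$ with
\begin{equation}\label{chi}
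\chi=\chi_N(t)\asymp N\sum_{h\le b^*}\frac{\big(\EE B_{h+\Pi(M(0,t))}\big)^2}{B_h}.
\end{equation}

\section{Main result}

\subsection{Coupling by ranks}

Let $S_h^n$ be the number of stations of size at least $h$ among the first $n$. An arrival of size $b$ changes $S_h^n$ to $\min(S_h^n+1,n)$ for $h\le b$, and does not change it for $h>b$. Indeed, for each $h\le b$ exactly one station joins the set of stations of size at least $h$, namely the first station of size less than $h$. We call this a \emph{level-$h$ landing} at that station.

Let $F_h(s,t]$ be the furthest level-$h$ landing during $(s,t]$, and let $R_h(t)$ be the furthest station of size at least $h$ at time $t$. Each is $0$ if there is none. Write $S_h[I]$ for the maximum of $S_h$ over a set of times $I$, with $S_h[\emptyset]=-\infty$. Just after a level-$h$ landing at $k$, the stations $1,\dots,k$ all have size at least $h$. This gives two facts:
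\begin{equation}\label{FS}
F_h(s,t]\le S_h[s,t];
\end{equation}
\begin{equation}\label{sil}
\parbox{0.82\textwidth}{a station $k\le F_h(s,t]$ whose clock is silent during $(s,t]$ has size at least $h$ at time $t$.}
\end{equation}

In the \emph{rank coupling} two lines share their arrivals, and they share a Poisson process of intensity $\mu(t)$ for each pair $(h,i)$. At its points, in each line, the $i$-th from the left among the stations of size exactly $h$ completes a service, if there is such a station. Each line has the correct law. For every $n\le\infty$ and every $h$, the vector $(S_j^n)_{j\ge h}$ evolves autonomously. Once it is the same in both lines, it remains so.

\begin{lemma}\label{rank}
Fix $n<\infty$ and $s<t$. Let $\Delta_h$ be the difference between the values of $S_h^n$ in two rank-coupled lines.

(a) Given the states at time $s$,
$\EE|\Delta_h(t)|\le\sum_{j\ge0}\PP(\Pi(M(s,t))=j)\,|\Delta_{h+j}(s)|$.

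(b) Suppose that $\Delta_j(s)=0$ for all $j>h$ and that $\Delta_h(t)\ne0$. Then $F_h(s,t]\le n$ in one of the lines. If $S_h(t)$ is the same in both lines, then also $R_h(t)>n$ in that line.

(c) If $\Delta_j(s)=0$ for all $j>h$, and $F_h(s,t]>n$ in both lines, then $\Delta_j(t)=0$ for all $j$.
\end{lemma}

\begin{proof}
(a) Arrivals do not increase $|\Delta_h|$. Services move $\Delta_h$ one step towards $\Delta_{h+1}$ at rate $\mu(t)|\Delta_h-\Delta_{h+1}|$. By convexity of the absolute value, $y_h=\EE|\Delta_h|$ satisfies $y_h'\le\mu(t)(y_{h+1}-y_h)$. Also $y_h\equiv0$ above the largest size present at time $s$. Downward induction on $h$ gives the claim.

(b) The levels above $h$ agree throughout. The process $\Delta_h$ makes unit steps and is absorbed at $0$, so it has a constant sign on $[s,t]$. In the line with the smaller $S_h^n$ we have $S_h^n<n$ throughout, which rules out a level-$h$ landing beyond $n$. If the values of $S_h(t)$ agree, then $S_h^n(t)<S_h(t)$ in this line.

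(c) Consider the first moment by which both lines have had a level-$h$ landing beyond $n$. By (b), $\Delta_h=0$ at this moment, and $S_h^n=n$ in one line. So $S_j^n=n$ in both lines for all $j\le h$. All levels agree from then on.
\end{proof}

Part (a) is the analogue for the line of the triangular system of \cite{ZRSK}. The proof of (b) is pathwise and uses only the coupling of the transitions at levels $h$ and above.

\subsection{Light tails: coupling the levels one after another}

In Sections 3.2--3.5 we assume that $B_k^{1/k}\to q\in[0,1)$. Bounded batch sizes have $q=0$. Put
$$
\sigma=\frac1{1-q},\quad L=\frac{\log N}{2\mb},\quad \ell=L^{1/4},\quad \Lambda_h=\frac{\log(Np_h)}{2\mb},
$$
$$
v_h=\sqrt{Np_h}\,L^{-10},\quad w_h=\sqrt{Np_h}\log N+\log^3N,\quad a_h=Np_h+w_h .
$$
The time $\Lambda_h$ will turn out to be the length of the memory of level $h$. We also need a number of levels $H$, and times $e_h<\tau_h$ between which $S_h$ reaches equilibrium. For $h\le H$ they are chosen in one of two ways.

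\emph{Case G.} Here $b_k\asymp q^k$ with $q>0$. We take $H=\lceil C_0\sqrt L\rceil$ for a constant $C_0$, and $e_h=\sigma\Lambda_h-\ell$, $\tau_h=\sigma\Lambda_h+\ell$.

\emph{Case F.} Here a finite $H\le b^*$ and $\varepsilon\in(0,1)$ are fixed, and $e_h=(\sigma-\varepsilon)L$, $\tau_h=(\sigma+\varepsilon)L$.

In both cases put $\tau_h=\tau_H$ for $h>H$, so that $\tau_h$ is nonincreasing in $h$. For some $\delta<1$, uniformly in $h\le H$,
\begin{equation}\label{U}
B_{h+j}\le C\delta^jB_h,\qquad p_h\asymp B_h,\qquad Np_h=N^{1-o(1)}.
\end{equation}
Moreover, for large $N$ and $h\le H$,
\begin{equation}\label{et}
Nr_h(e_h)>3w_h,\qquad Nr_h(\tau_h)\le L^{-2}v_h .
\end{equation}
To see this, use \eqref{old} and $\EE\delta^{\Pi(y)}=e^{-(1-\delta)y}$. In Case G they give $r_h(s)\asymp p_he^{-(1-q)\mb s}$. In Case F they give $r_h(s)=e^{-(1-q+o(1))\mb s}$ as $s\to\infty$.

\begin{lemma}\label{stag}
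The lines $X$ and $Y$ can be coupled so that they follow the rank coupling after time $\tau_1$, and so that w.h.p.\ the following holds for every $h$. From time $\tau_h$ on, the censuses agree at the levels $j\ge h$, and the transitions at these levels are coupled by ranks.
\end{lemma}

\begin{proof}
Observe each batch from the first time $s$ at which its size $j$ satisfies $s\ge\tau_j$. Since $\tau_j$ is nonincreasing, observation begins either on arrival, or at a time $\tau_j$ at which the size equals $j$. The observed trajectories of the first kind have the same law in $X$ and $Y$.

The numbers of batches of the second kind, indexed by $j$, are independent Poisson variables. Let their means in $Y$ be $Nf_j$. In $X$ the means are smaller by at most $N\rho_j(\tau_j)$. The subsequent evolution has the same law in both lines. By \eqref{hel}, all observed trajectories can be made equal w.h.p.\ if $\chi=N\sum_j\rho_j(\tau_j)^2/f_j\to0$.

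In Case G the batches not yet served give $f_j\ge b_j\Gamma_0(\tau_j)\ge cq^j$. Hence
$$
\chi\le CN\sum_jq^je^{-2(1-q)\mb\tau_j}\le CHe^{-c\ell}\to0 .
$$
In Case F we have $f_j=z_j(\tau_1)\ge cB_j$. For every $\delta>q$ close enough to $q$ there is $r<1$ with $B_{j+i}\le CB_j^{1/2}r^j\delta^i$. For $q>0$ this holds when $\delta<\sqrt q$, and for $q=0$ it follows from $B_{j+i}\le(B_jB_{j+i})^{1/2}$. So $\chi\le CN^{1-(1-\delta)(\sigma+\varepsilon)}$, which tends to $0$ for $\delta$ close to $q$.

It remains to build the lines from the coupled census paths. Draw $Y(0)$ from its conditional law given its census. At each service at level $j$, choose the rank of the served station uniformly. Use the same rank in both lines whenever the service occurs in both and the values of $Z_j$ agree. This gives the correct marginal laws up to time $\tau_1$, after which we use the rank coupling. A batch of size $j\ge h$ at a time $s\ge\tau_h$ is under observation, so the coupling has the stated property.
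\end{proof}

\subsection{Landings and maxima of the census}

Fix $\eta\in(0,1/100)$, with $\eta<\frac1{20}\log(1/q)$ if $q>0$. Let $K$ be the largest $h$ with $NB_h\ge N^\eta$. Then $H\le K=O(L)$ for large $N$, and $Np_h\le CNB_h\log N+1$ for all $h$. It follows that $w_h=o(NB_h)$ uniformly in $h\le K$. Therefore
\begin{equation}\label{sep}
a_h-3w_h>a_{h+1}\quad(h\le K),\qquad a_{K+1}\le N^{2\eta}.
\end{equation}

The next lemma concerns each line separately, constructed from the clocks of its stations. Its conclusions about the path of a line therefore hold under any coupling.

\begin{lemma}\label{front}
Fix $C_1$. In each of the lines $X$ and $Y$, w.h.p.\ the following holds for all $0\le s<t\le C_1L$.

(a) In every interval $I\subset[1,a_1]$ of stations, the number of clocks silent during $(s,t]$ lies between $c|I|e^{-\mb(t-s)}-\log^2N$ and $C|I|e^{-\mb(t-s)}+\log^2N$.

(b) For $h\le K+1$ we have $|S_h(t)-\EE S_h(t)|\le w_h$ and $R_h(t)\le a_h$.

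(c) Let $h\le K$ and $t\ge s+2\ell$. In the line $X$ let also $s\ge\tau_h$. Then
$$
F_h(s,t]\ge a_h-3w_h,\qquad F_h(s,t]\ge S_h[s+\ell,t]-v_h .
$$

(d) If, in addition to the conditions of (c), $t\ge s+\Lambda_h+\ell$, then $R_h(t)\le F_h(s,t]$.
\end{lemma}

\begin{proof}
(a) Apply Chernoff bounds and a union bound for integer $s,t$, and then round.

(b) The upward jumps of $S_h$ form a Poisson process with intensity $O(NB_h)$. So do the downward jumps, since each batch causes at most one. On a time grid of mesh $1/N$, Poisson tail bounds give deviations of at most $w_h/2$ at each grid point, and at most $\log^2N$ jumps between neighbouring points. Each of these bounds fails with probability at most $e^{-c\log^2N}$. This proves the first claim. For $Y$ it also proves it on $[-C_2L,C_1L]$ for any $C_2$.

By \eqref{old}, for large $C_2$ w.h.p.\ no batch which arrived before $-C_2L$ is present at time $0$. A batch of size at least $h$ can be placed at station $k$ only at a moment when $k\le S_h$. Since $S_h\le a_h$, the second claim follows.

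(c) Put $n=\max(F_h(s,t],a_{h+1})$, and let $u\in[s+\ell,t]$. Consider a station $k>n$ of size at least $h$ at time $u$. It has had no level-$h$ landing since time $s$. By (b), its size has not exceeded $h$, and $k\le a_h$. So its size was $h$ throughout $(s,u]$, and its clock was silent. By (a),
\begin{equation}\label{tail}
S_h(u)\le n+Ce^{-\mb\ell}(a_h-n+1)+\log^2N .
\end{equation}
Choose $u$ with $m_h(u)=p_h$. Then $S_h(u)\ge a_h-2w_h$. For $Y$ this is (b), and for $X$ it follows from Lemma~\ref{stag}. Now \eqref{tail} gives $a_h-n\le3w_h$, so $n=F_h(s,t]$ by \eqref{sep}. Substituting this bound into \eqref{tail}, for arbitrary $u$, gives the second inequality.

(d) Otherwise the station $R_h(t)$ lies in $(a_h-3w_h,a_h]$ and, as in (c), its clock is silent during $(s,t]$. The probability that, for some $h\le K$, a clock in this range has a silent period of length $\Lambda_h+\ell$ in $[0,C_1L]$ is at most
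$CL\sum_{h\le K}w_h(Np_h)^{-1/2}e^{-\mb\ell}$. This tends to $0$.
\end{proof}

\subsection{The dates of the maxima}

In this subsection $S_h$ refers to the limiting regime $Y$. We use the classical block method of extreme value theory \cite{LLR}, with error terms small enough to handle $\sqrt L$ levels at once.

\begin{lemma}\label{rec}
Let $\HH\subset\{1,\dots,H\}$. For $h\in\HH$ let $E_h$ and $G_h$ be adjacent time intervals, with $E_h$ possibly empty and $|G_h|\ge cL$. Suppose that all of them lie in an interval $J$ of length $O(L)$. Put
$$
A_h^\pm=\{S_h[E_h]>S_h[G_h]\pm3v_h\}.
$$

(a) For large $N$, $\PP(A_h^-)\le C(|E_h|+\ell)/|G_h|$ with an absolute constant $C$.

(b) If $|E_h|=O(L/H)$ and $|J\setminus(E_h\cup G_h)|=o(L)$ uniformly in $h$, then for either sign
$$
\PP\Big(\bigcup_{h\in\HH}A_h^\pm\Big)=1-\prod_{h\in\HH}\Big(1-\frac{|E_h|}{|J|}\Big)+o(1).
$$
\end{lemma}

\begin{proof}
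By \eqref{U} and $p_h-p_{h+1}\ge cB_h$, there is $r_0<1$ with $\sqrt{p_j/p_h}\le r_0^{j-h}$ for $h<j\le H$. Fix $\beta\in(0,1/50)$ with $1+4\beta<2(1-3\beta)/(1+r_0)$, and put $g=\lfloor L^\beta\rfloor$. A \emph{cell} is an interval $[ig,(i+1)g]$ which meets $J$. There are $m\asymp L/g$ cells.

\emph{Step 1: independence.} Let $U=[u,u']$ have integer endpoints and length at most $g^2$. For $s\in U$, replace the contribution to $S_h(s)$ of the batches which arrived before $u-g$ by its mean. Let $T_h(U)$ be the maximum of the resulting process over $U$.

The replaced contribution counts the points in $(s,\infty)$ of a Poisson process. By \eqref{old} and \eqref{U} its mean is at most $CNp_he^{-cg}$. Kolmogorov's inequality gives
$$
\PP\big(|T_h(U)-S_h[U]|>v_h\big)\le CL^{20}e^{-cg}.
$$
Call a family of such intervals \emph{separated} if they have equal lengths and mutual distances at least $g$. For a separated family the vectors $(T_h(U))_{h\le H}$ are independent and identically distributed.

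\emph{Step 2: no near ties.} Add independent batches of sizes at least $h$ during $(u-g,u']$, multiplying their intensity by $1+C_3v_h/(NB_h)$. By \eqref{hel}, this changes the law of the input by $O(L^{-9})$ in total variation. At the time where the original maximum $T_h(U)$ is attained, the added batches contribute a Poisson number with mean at least $10v_h$, if $C_3$ is large. So the maximum increases by more than $5v_h$, except with probability $e^{-cv_h}$. Hence, for every $y$,
$$
\PP(T_h(U)\le y+5v_h)\le\PP(T_h(U)\le y)+O(L^{-9}).
$$
For a separated family of $O(L)$ intervals we conclude that, except with probability $O(L^{-7})$, the values $S_h[U]$ differ pairwise by more than $3v_h$ and are ordered as the $T_h(U)$ are. We disregard these exceptional events below.

Let $\mathcal F$ be a union of $m'\ge cm$ cells. Call a cell $V$ \emph{high} if $S_h[V]\ge S_h[\mathcal F]-3v_h$. Given one cell, or two distinct non-adjacent cells, we can add at least $m'/3$ cells of $\mathcal F$ to obtain a separated family. By exchangeability,
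\begin{equation}\label{high}
\PP(V\text{ is high})\le C/m',\qquad \PP(V,V'\text{ are high})\le C/m'^2
\end{equation}
for distinct non-adjacent $V,V'$, with $C$ absolute. Take for $\mathcal F$ the cells inside $G_h$, and sum over the cells meeting $E_h$. This proves (a).

\emph{Step 3: different levels peak in different blocks.} Fill $J$, up to $O(g)$ cells at its ends, with \emph{blocks} of $g$ consecutive cells, leaving one cell between neighbouring blocks. The blocks form a separated family of size $\asymp L^{1-2\beta}$. Let $Q_h$ be the block with the largest $T_h$, with ties broken at random. We claim that, uniformly in $h\le H$,
\begin{equation}\label{dist}
\PP(Q_h=Q_j\text{ for some }j\le H,\ j\ne h)\to0 .
\end{equation}

Put $y=\sqrt{2(1-3\beta)\log L}$ and $y_h=Np_h+y\sqrt{Np_h}$. Every block contains a time at which $S_h$ is Poisson with mean $Np_h$. By the Berry--Esseen theorem, $S_h$ exceeds $y_h+2v_h$ at that time with probability $L^{-1+3\beta+o(1)}$. By Step 1, w.h.p.\ $S_h[Q_h]>y_h$ for all $h\le H$.

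Let $\hat S_h=(S_h-Nm_h)/\sqrt{Np_h}$. The upward and the downward jumps of $S_h$ are Poisson processes with intensity $O(Np_h)$. By the exponential maximal inequality, w.h.p.\ every $\hat S_h$ oscillates by at most $1$ between neighbouring points of a grid of mesh $1/g$ in $J$. On these events, $Q_h=Q_j$ implies $\hat S_h(s)+\hat S_j(s')>2y-2$ for two grid points $s,s'$ of one block. There are $O(Lg^4)$ such pairs.

The sum $\hat S_h(s)+\hat S_j(s')$ is a centred Poisson integral of a function bounded by $N^{-1/2+o(1)}$. The covariance of $S_h(s)$ and $S_j(s')$ is the mean number of batches counted in both, so it is at most $N\min(p_h,p_j)$. The variance of the sum is therefore at most $2+2r_0^{|j-h|}$. By Bernstein's inequality, the total probability for the levels $h,j$ is at most
$$
L^{\,1+4\beta-2(1-3\beta)/(1+r_0^{|j-h|})+o(1)} .
$$
The exponent is negative for all $j\ne h$, and is below $-3/4$ when $|j-h|$ exceeds a constant. Since $H=O(\sqrt L)$, \eqref{dist} follows.

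\emph{Step 4: independent dates.} The law of $(Q_h)$ is invariant under permutations of the blocks. It can therefore be sampled as follows. Draw the partition of the levels into classes with equal $Q_h$, and independently draw independent uniform blocks $Q_h'$. Go through the classes in order. Give each class the block $Q'_h$ of its smallest member if this block is unused, and a uniform unused block otherwise.

By \eqref{dist} and $H=o(L^{1-2\beta})$ we have $\PP(Q_h\ne Q_h')=o(1)$. By symmetry, each of $Q_h$ and $Q'_h$ is still uniform given $Q_h\ne Q_h'$. The fraction of blocks contained in $E_h$ is $|E_h|/|J|+o(1/H)=O(1/H)$. So the events $\{Q_h\subset E_h\}$ and $\{Q'_h\subset E_h\}$ differ by an event of probability $o(1/H)$. This proves the formula in (b) with $\{Q_h\subset E_h\}$ in place of $A_h^\pm$.

\emph{Step 5: the remaining cells.} Fix $h$. Call a cell \emph{regular} if it belongs to a block contained in $E_h$ or in $G_h$. Define high cells using for $\mathcal F$ the regular cells of $G_h$. There are $O(m/H)$ cells meeting $E_h$, and $o(m)$ irregular cells. Of the latter, only $O(|E_h|/g^2+g)=o(m/H)$ are equal or adjacent to a cell meeting $E_h$. By \eqref{high}, the probability that there is both a high cell meeting $E_h$ and a high irregular cell is $o(1/H)$. Discard this event.

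If any one of $A_h^+$, $A_h^-$, $\{Q_h\subset E_h\}$ occurs, then some cell meeting $E_h$ is high, so no irregular cell is high. In this case $Q_h$ lies in $E_h$ or in $G_h$. Moreover, $S_h[Q_h]$ exceeds the maximum over every other block and every irregular cell by more than $3v_h$. Thus the three events coincide up to probability $o(1/H)$, and (b) follows.
\end{proof}

\subsection{The distance to the limiting regime}

From now on $\HH=\{h\le H:p_h<x\}$. By \eqref{x}, $a_h<n_N$ for all $h\in\HH$ when $N$ is large.

\begin{lemma}\label{main}
Let $t=O(L)$ and $t\ge\tau_1+cL$.

(a) With $E_h=[t-\Lambda_h+2\ell,\,e_h-2\ell]$ and $G_h=[e_h-2\ell,\,t]$,
$$
d_N(t)\ge\PP\Big(\bigcup_{h\in\HH}A_h^+\Big)-o(1).
$$

(b) Suppose that $H=b^*$ or $t\ge\tau_H+\Lambda_H+\ell$. With $E_h=[t-\Lambda_h-\ell,\,\tau_h+\ell]$, $G_h=[\tau_h+\ell,\,t]$ and an absolute constant $C$,
$$
d_N(t+2\ell)\le\PP\Big(\bigcup_{h\in\HH}A_h^-\Big)+C\sum_{h\in\HH}\frac{\tau_h-e_h+\ell}{t-\tau_1}+o(1).
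$$
An interval whose endpoints are in reverse order is empty.
\end{lemma}

\begin{proof}
We work on the events of Lemma~\ref{front}. In $X$, for $h\le H$ and $s\le e_h$, \eqref{et} gives
$S_h(s)\le Np_h-Nr_h(e_h)+w_h<a_h-3w_h$. Since $X$ starts empty, \eqref{FS} and Lemma~\ref{front}(c) show that
\begin{equation}\label{young}
R_h(t)\le F_h(0,t]=F_h(e_h,t]\qquad\text{in }X.
\end{equation}

(a) Put $l_h=\lceil e^{\mb(t-e_h+\ell)}\rceil$. Say that a state has an \emph{$h$-gap} if, among its first $n_N$ stations, some $l_h$ consecutive stations of size less than $h$ lie to the left of a station of size at least $h$.

By Lemma~\ref{front}(a), any $l_h$ consecutive stations in $[1,a_1]$ include one whose clock is silent during $(e_h,t]$. By \eqref{young} and \eqref{sil}, $X(t)$ has no $h$-gap for any $h\in\HH$.

Now suppose that $A_h^+$ occurs in $Y$. Put $f=F_h(e_h-2\ell,t]$, so that $f>a_{h+1}$. By \eqref{FS} and Lemma~\ref{front}(c),
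$$
f+2v_h<F_h(t-\Lambda_h+\ell,t]\le a_h<n_N .
$$
Since $E_h$ is not empty, $l_h\le2\sqrt{Np_h}\,e^{-3\mb\ell}=o(v_h/\log^2N)$.

A station in $(f,f+v_h]$ of size at least $h$ at time $t$ has had size exactly $h$, and a silent clock, since time $e_h-2\ell$. The number of such stations is at most $Cv_he^{-\mb\ell}/l_h+\log^2N=o(v_h/l_h)$. So this range contains $l_h$ consecutive stations of size less than $h$.

The range $(f+v_h,f+2v_h]$ contains at least $cL^{-10}e^{\mb\ell}-\log^2N>0$ clocks which are silent during $(t-\Lambda_h+\ell,t]$. By \eqref{sil}, it contains a station of size at least $h$. Thus $Y(t)$ has an $h$-gap. Comparing in the two lines the event that there is an $h$-gap for some $h\in\HH$ proves (a).

(b) Use the coupling of Lemma~\ref{stag}. Call $h\in\HH$ \emph{bad} if $R_h(t)>F_h(\tau_h,t]$ in one of the lines. We first show that, if no level is bad, then w.h.p.\ the vectors $(S_j^n)_{j\ge1}$ of the two lines agree at time $t+2\ell$ for all finite $n\le n_N$. This means that the first $n_N$ stations agree.

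For $n\ge a_1$ the first $n$ stations contain all batches, and the censuses agree.

Let $a_{h+1}\le n<a_h$ with $h\le K$. All batches larger than $h$ are in the first $n$ stations, so $\Delta_j(\tau_h)=0$ for $j>h$. If $\Delta_h(t)\ne0$, then Lemma~\ref{rank}(b) gives $F_h(\tau_h,t]\le n<R_h(t)$ in one line. This is impossible in each of the three cases:
\begin{itemize}
\item if $p_h>x$, because $F_h(\tau_h,t]\ge a_h-3w_h>n_N$;
\item if $h>H$, by Lemma~\ref{front}(d), because then $t\ge\tau_h+\Lambda_h+\ell$;
\item if $h\in\HH$, because $h$ is not bad.
\end{itemize}
So $\Delta_j(t)=0$ for all $j\ge h$.

For $n<a_{K+1}$ the same conclusion holds w.h.p.\ with $h=K+1$. This is trivial if $b^*<\infty$, since then $K=b^*$. Otherwise $t-\tau_1\ge L/2$. Put $\nu=\lceil(\log N)/20\rceil$. The choice of $\eta$ gives $Np_{K+\nu}\to0$, so w.h.p.\ no size exceeds $K+\nu$ at time $\tau_1$. Apply Lemma~\ref{rank}(a) and the bound $\PP(\Pi(y)\le\nu)\le2^\nu e^{-y/2}$. The expected sum of $|\Delta_j(t)|$ over $j>K$ and $n<a_{K+1}$ is at most $Ca_{K+1}^2\nu2^\nu N^{-1/8}$, which tends to $0$ by \eqref{sep}.

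Finally, if $h\ge2$, both lines have $F_{h-1}(t,t+2\ell]>a_h>n$, by Lemma~\ref{front}(c) and \eqref{sep}. Lemma~\ref{rank}(c) now gives agreement at all levels.

It remains to bound the probability of a bad level. In $Y$, Lemma~\ref{front}(d) gives $R_h(t)\le F_h(t-\Lambda_h-\ell,t]$. So if $h$ is bad in $Y$, then
$S_h[E_h]>F_h(\tau_h,t]\ge S_h[G_h]-v_h$, and $A_h^-$ occurs.

If $h$ is bad in $X$, then \eqref{young} gives in the same way $S_h[e_h,\tau_h+\ell]>S_h[G_h]-v_h$. Add independent old batches to the census of $X$. The result has the law of the census of $Y$. By \eqref{et}, except with probability $L^{-2}$, at most $v_h$ old batches have size at least $h$ after time $\tau_h$. The enlarged census then satisfies the same inequality with $2v_h$ in place of $v_h$. Lemma~\ref{rec}(a) bounds the probability of this by the $h$-th term of the sum in (b).
\end{proof}

We now evaluate the two bounds, starting with Case G. Put $\gamma=\log(1/q)$, so that $\Lambda_h=L-\gamma h/(2\mb)+O(1)$. For $z>0$ let $y=z\sqrt{\log N}/\mb$ and $t=(\sigma+1)L-y$. Choose $C_0$ so large that $t-2\ell\ge\tau_H+\Lambda_H+\ell$. Apply Lemma~\ref{main}(a) at time $t$ and Lemma~\ref{main}(b) at time $t-2\ell$. In both applications
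$$
|E_h|=\max\Big(y-\frac{(\sigma+1)\gamma h}{2\mb},\,0\Big)+O(\ell).
$$
Each $G_h$ has length $L+O(\sqrt L)$, and so does the smallest interval $J$ containing all the $E_h$ and $G_h$. The sum in Lemma~\ref{main}(b) is $O(H\ell/L)=o(1)$. The set $\HH$ omits only boundedly many of the levels $1,\dots,H$. Therefore
$$
\sum_{h\in\HH}\frac{|E_h|}{|J|}=\frac{\mb y^2}{(\sigma+1)\gamma L}+o(1)\to\frac{2z^2}{(\sigma+1)\gamma},
$$
and the largest term of the sum tends to $0$. By Lemma~\ref{rec}(b), the lower and upper bounds have the same limit $1-\exp(-2z^2/((\sigma+1)\gamma))$. Letting $z\downarrow0$ and using the monotonicity of $d_N$ covers $z\le0$. We have proved our main theorem.

\begin{theorem}\label{th1}
Under the assumptions of Section 2, including \eqref{x}, let $b_k\asymp q^k$ with $0<q<1$, and put
$$
t_N^*=\frac{2-q}{2(1-q)}\,\frac{\log N}{\mb}.
$$
Then for every real $z$
$$
\lim_{N\to\infty}d_N\Big(t_N^*-z\frac{\sqrt{\log N}}{\mb}\Big)=1-\exp\Big(-\frac{2(1-q)\max(z,0)^2}{(2-q)\log(1/q)}\Big).
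$$
\end{theorem}

In Case F take $t=(\sigma+\theta)L$, and let $\kappa$ be the number of levels with $0<p_h<x$. Note that $\kappa=\infty$ exactly when $b^*=\infty$. Let $0<\theta<1$ and $\varepsilon<\min(\theta,1-\theta)$. Lemmas~\ref{main}(a) and~\ref{rec}(b) give
$$
\liminf d_N(t)\ge1-(\theta+\varepsilon)^{|\HH|}.
$$
Here $|\HH|=\kappa$ if $H=b^*<\infty$, and $|\HH|$ can be made arbitrarily large if $b^*=\infty$. For $H=b^*<\infty$, Lemmas~\ref{main}(b) and~\ref{rec}(b) give
$$
\limsup d_N(t)\le1-(\theta-\varepsilon)^\kappa+C\varepsilon/(\theta-\varepsilon).
$$
For $\theta>1$ take $H=1$ and $\varepsilon<\theta-1$. The interval $E_1$ in Lemma~\ref{main}(b) is then empty, so $\limsup d_N(t)\le C\varepsilon$. Letting $\varepsilon\to0$, and using monotonicity for $\theta\le0$, we obtain the following.

\begin{theorem}\label{th2}
Under the assumptions of Section 2, including \eqref{x}, let $B_k^{1/k}\to q\in[0,1)$. Suppose that $\kappa=\#\{h:0<p_h<x\}\ge1$. Then
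$$
\lim_{N\to\infty}d_N\Big(\Big(\frac1{1-q}+\theta\Big)\frac{\log N}{2\mb}\Big)=
\begin{cases}1,&-\frac1{1-q}\le\theta\le0,\\ 1-\theta^\kappa,&0<\theta<1,\\ 0,&\theta>1,\end{cases}
$$
where $\theta^\infty=0$. In particular, there is a cutoff if and only if the batch sizes are unbounded.
\end{theorem}

\subsection{Arbitrary batch size distribution}

Now let the line be infinite, and assume only that $\sum_kB_k<\infty$. Fix $\varepsilon>0$ and integers $u=u_N$ with $u/\log N\to\infty$. Put
$$
\omega=N\sum_{k\ge u}B_k,\qquad n_0=(Nu)^2,\qquad \zeta=\big\lceil u^{3/4}\log^{1/4}(Nu)\big\rceil .
$$
Then $\zeta=o(u)$. Over a time $O(u)$, the number of rings of a clock stays within $\zeta/2$ of its mean, except with a probability smaller than any power of $1/(Nu)$.

Let $t\ge0$, $t'=t+\varepsilon u$ and $M=M(t,t')$. Couple $X(t)$ and $Y(t)$ so that their censuses agree with probability $1-D_N(t)$, and continue with the rank coupling. We show that, when the censuses agree, $X(t')=Y(t')$ outside events of total probability $C\omega+o(1)$. All estimates are uniform in $t$.

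\emph{The line is almost sorted.} Let $s\in\{t,t'\}$, and consider either line. By \eqref{old}, except with probability $C\omega+o(1)$, all batches present at time $s$ have size at most $u$ and age at most $2u/\mb$. W.h.p.\ $S_1\le n_0$ during the last $2u/\mb$ time units, so these batches are in the first $n_0$ stations.

Let $k<l$, with station $l$ busy at time $s$. When its present batch was placed there, station $k$ was at least as large. Since then, the numbers of rings of the two clocks have differed by at most $\zeta$. So at time $s$ no station exceeds an earlier station by more than $\zeta$.

Let $\xi_n(s)$ be the $n$-th largest size in the common census, or $0$ if there are fewer than $n$ batches. By the preceding paragraph, the first $n$ stations have sizes at least $\xi_n(s)-\zeta$, and the others have sizes at most $\xi_{n+1}(s)+\zeta$. Hence, for the first $n$ stations,
\begin{equation}\label{band}
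\Delta_j(s)\ne0\quad\text{implies}\quad \xi_n(s)-\zeta<j\le\xi_{n+1}(s)+\zeta .
\end{equation}

\emph{A lasting discrepancy requires few arrivals.} Let $n\le n_0$ and $h=\xi_{n+1}(t)$. By Lemma~\ref{rank}(a) and \eqref{band}, we have $\Delta_j(t')=0$ for all $j>h+2\zeta-M$ and all such $n$, except with probability at most $n_0^2(M+1)\PP(\Pi(M)<M-\zeta)=o(1)$.

Suppose that some $\Delta_j(t')$ is nonzero. Then there was also a discrepancy at time $t$. By \eqref{band}, used at both times,
\begin{equation}\label{fall}
\xi_n(t)<h+2\zeta,\qquad \xi_n(t')<h+3\zeta-M .
\end{equation}
In particular $1\le h\le u$. Let $W_h$ be the number of batches of $Y(t)$ with sizes in $[h,h+4\zeta]$. Let $I_h$ be the number of arrivals of size at least $h$ in the second half of $(t,t']$. The first inequality in \eqref{fall} gives $Z_h(t)\ge1$ and $W_h\ge2$.

W.h.p.\ no batch loses more than $M+\zeta$ customers during $(t,t']$, and no batch arriving in the second half loses more than $M-3\zeta$. So at least $n+1-W_h+I_h$ batches have size at least $h+3\zeta-M$ at time $t'$. The second inequality in \eqref{fall} therefore forces $I_h<W_h$.

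The variables $Z_h(t)$, $W_h-Z_h(t)$ and $I_h$ are independent and Poisson. Their means are at most $CNB_h$, at most $C\zeta NB_h$, and at least $c\varepsilon uNB_h$, respectively. Hence
\begin{align*}
\PP(Z_h(t)\ge1,\ W_h\ge2,\ I_h<W_h)&\le\EE\big[Z_h(t)(W_h-1)2^{W_h-I_h}\big]\\
&=4\,\EE Z_h(t)\,\EE W_h\;e^{\EE W_h-\EE I_h/2}\\
&\le C\zeta(NB_h)^2e^{-c\varepsilon uNB_h}\le C\zeta/(\varepsilon u)^2 .
\end{align*}
The sum over $h\le u$ tends to $0$. This proves the upper bound in the next theorem. The lower bound holds because the census is a function of the state.

\begin{theorem}\label{th3}
Under the assumptions of Section 2, let the line be infinite, and let $\{b_k\}$ be any distribution with finite mean. Let $\varepsilon>0$, and let $u_N$ be integers with $u_N/\log N\to\infty$. Then, uniformly in $t\ge0$,
$$
D_N(t)\le d_N(t),\qquad d_N(t+\varepsilon u_N)\le D_N(t)+CN\sum_{k\ge u_N}B_k+o(1),
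$$
where $C$ depends only on $\lambda$ and $\mu$.
\end{theorem}

\begin{corollary}\label{c1}
Let the line be infinite and let $-\log B_k\sim k^\alpha$ with $0<\alpha<1$. Put $c_\alpha=(2^{1/(1-\alpha)}-1)^{1-\alpha}$ and $t_N=(\log N/c_\alpha)^{1/\alpha}/\mb$. Then $d_N(st_N)\to1$ for $0<s<1$, and $d_N(st_N)\to0$ for $s>1$.
\end{corollary}

\begin{proof}
For each $\delta\in(0,1)$ and large $y$,
\begin{equation}\label{mix}
\tfrac13B_{h+\lceil y\rceil}\le\EE B_{h+\Pi(y)}\le B_{h+\lfloor(1-\delta)y\rfloor}+B_he^{-\delta^2y/2}.
\end{equation}
Hence $-\log\EE B_{h+\Pi(y)}\sim(h+y)^\alpha$ as $y\to\infty$, uniformly in $h$. The minimum of $2(h+y)^\alpha-h^\alpha$ over real $h\ge0$ equals $c_\alpha y^\alpha$. So \eqref{chi} gives $\chi_N(t)=N\exp(-(c_\alpha+o(1))(\mb t)^\alpha)$. By \eqref{hel}, the assertion holds for $D_N$. Now apply Theorem~\ref{th3} with $u_N=\lceil(2\log N)^{1/\alpha}\rceil$ and a small $\varepsilon$.
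\end{proof}

\begin{corollary}\label{c2}
Let the line be infinite and let $B_k\asymp k^{-\alpha}$ with $\alpha>1$. Then for every $s>0$ the sequence $d_N(sN^{1/(\alpha-1)})$ stays bounded away from $0$ and $1$ as $N\to\infty$. In particular, there is no cutoff.
\end{corollary}

\begin{proof}
By \eqref{mix}, $\EE B_{h+\Pi(y)}\asymp(h+y)^{-\alpha}$, so $\chi_N(t)\asymp Nt^{1-\alpha}$ for large $t$. By \eqref{hel}, the assertion holds for $D_N$. Apply Theorem~\ref{th3} at time $t=\frac s2N^{1/(\alpha-1)}$, with $u_N=\lfloor AN^{1/(\alpha-1)}\rfloor$ and $\varepsilon=s/(2A)$. The error term is $O(A^{1-\alpha})$, which is as small as we wish for large $A$.
\end{proof}

\section{Numerical example}

The values below come from the limit formulas. No simulation is involved.

\subsection{Example 1}

Take the data of Example~1 in \cite{ZRSK}, namely $\lambda(t)=1+\sin2\pi t$, $\mu(t)=1+\cos2\pi t$ and geometric batch sizes with $q=2/3$. Let the line be infinite.

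By \eqref{chi}, $\chi_N(t)\asymp Ne^{-2t/3}$, so the census converges at time $1.5\log N+O(1)$. With common arrivals and clocks we have $X\le Y$, and the expected difference between the numbers of customers is of order $Ne^{-t/3}$. This contraction estimate has the limiting exponent of \cite{ZRSK} and guarantees convergence at time $3\log N+O(1)$. By Theorem~\ref{th1}, the true forgetting time is $2\log N$, and for $z>0$
$$
d_N\big(2\log N-z\sqrt{\log N}\big)\to1-e^{-z^2/(2\log 1.5)}\approx1-e^{-1.233z^2}.
$$

If the batch size distribution is truncated at any fixed level, Theorem~\ref{th2} shows that convergence is complete by time $(1+o(1))\log N$. A fixed truncation therefore underestimates the forgetting time of a large line by a factor of at least $2$.

\subsection{Example 2}

Let $\lambda(t)=\mu(t)=1$, and let the batch size be uniform on $\{1,2,3\}$. Then $p_1=2$, $p_2=1$ and $p_3=1/3$. Consider the time $\frac{1+\theta}2\log N$ with $0<\theta<1$. For a line of $1.5N$ stations the distance tends to $1-\theta^2$, and for a line of $3N$ stations it tends to $1-\theta^3$. Each additional level whose peak load fits into the line raises the degree by one.

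\section{Conclusion}

For geometric batch sizes we have found the time, the window and the profile of the convergence of a long queue skipping line started empty. The profile does not involve the arrival intensity $\lambda(t)$ or the ratio $x$, and it involves the service intensity only through $\mb$. The remark in \cite{ZRSK} that time averages suffice for ergodicity bounds thus holds here for the exact asymptotics as well. In this case the arrangement of the batches converges later than the census, by $(1+o(1))\log N/(2\mb)$. For the heavy Weibull and Pareto tails treated above, the census determines the time scale.

Several cases are not covered: stations with different speeds, for which the census is no longer Poisson; intensities which are not periodic; the critical lengths $x=p_h$; and non-empty initial states.

\end{document}
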